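# Online Learning with Adversaries: Blind Directions Reach the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the asynchronous sign recursion of Ganesh, Reiffers-Masson, and Thoppe, which estimates a mean $\mu\in\mathbb R^d$ from $p$ nodes of which $m$ are adversarial. Its convergence requires an $\ell_1$ condition on the observation matrix that is much stronger than identifiability of $\mu$. We show that this gap can be closed by changing only the step directions, and that the new directions can be drawn without looking at any data. If $m\le p/4$ or $d\le3$, such a recursion converges almost surely if and only if $\mu$ is identifiable. The same holds for $m\le(p-2)/3$ when no two rows of the matrix are parallel. The last iterate has error $n^{-1/2}$ up to logarithmic factors. In contrast, on Vandermonde matrices, every fixed choice of directions fails once $m\ge p/(d+1)+d$.

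## I. Introduction

In fully asynchronous federated learning, a server updates its estimate whenever a single node replies. It therefore has no batch of replies from which to filter out malicious ones. Ganesh, Reiffers-Masson, and Thoppe [1] showed that redundancy can replace filtering. In their method, node $i$ estimates $a_i^T\mu$, where $a_i^T$ is a row of a known matrix $A$. The server steps along $a_i$ or $-a_i$ according to the sign of that node's residual. The iterates converge almost surely (a.s.) if

$$\sum_{i\notin Q}|a_i^Tz|>\sum_{i\in Q}|a_i^Tz|\qquad\text{for all } z\ne0 \text{ and } |Q|\le m, \tag{1}$$

and [1] reports that (1) is also necessary for this recursion. Identifiability of $\mu$ asks for much less [2], namely that

$$|\{i:a_i^Tz\neq0\}|\ge2m+1\qquad\text{for all } z\neq0. \tag{2}$$

For example, Gaussian rows satisfy (2) as soon as $p\ge 2m+d$, whereas (1) fails beyond $m\approx0.239p$ [3].

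Related work falls into three groups. (i) Later analyses of the sign recursion retain (1). Roy et al. [4] obtain $O(n^{-1/2})$ expected error for averaged and projected iterates, and Paul et al. [5] treat nonconvex objectives under a block form of (1). (ii) Methods that work under (2) or its dynamic analogue, such as $\ell_0$ decoding [2], [6] and banks of observers [7], collect the measurements and compare candidate explanations. (iii) Quantile Kaczmarz methods [8] compare each residual with the others, and their guarantees need $A$ to be well conditioned.

This leaves a question about the recursion itself. The vector $a_i$ appears in it twice, in the residual and as the step direction. Only the first appearance is forced by the measurement. *What can be achieved if the direction is free, but must be chosen without looking at the data?* Such a server stores no replies, tests no candidates, and never learns whom to distrust.

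Our approach holds one direction fixed for a long epoch and lets $2m+1$ nodes vote on how to move along it. Adversaries can use a vote to multiply the error by a bounded factor, but they cannot use it to leave $\mu$. Suitable random sequences of votes then shrink the error. Reducing a robust vector problem to scalar ones is familiar from ByRDiE [9], and moving between intersections of hyperplanes by median line searches is familiar from $\ell_1$ regression [10]. Pairing an always safe step with an occasionally lucky one is the pattern of randomized Byzantine agreement [11].

Our contributions are as follows.

1. **Algorithm**: We give a fully asynchronous recursion that differs from the update in [1] only in its step directions. These are independent of the data.

2. **Result**: Under any one of the conditions (A1)–(A3) below, we show that (2) is necessary and sufficient for a.s. convergence. These conditions cover every matrix satisfying (1). To our knowledge, no earlier method reaches (2) without storing or comparing measurements. We also show that fixed directions cannot do so.

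3. **Analysis**: We reduce the recursion to a game played on lines and win it in two ways.
   - *Dimension reduction*: With a two-thirds honest majority, a lucky sequence of $2d$ votes lands exactly on $\mu$.
   - *A supermartingale*: For $d\le3$, a random walk of the direction contracts the error even when almost half of the nodes are adversarial.

## II. Setup, Algorithm, and Main Result

**Setup**: The random vector $X\in\mathbb R^d$ has mean $\mu$ and finite second moments. The matrix $A\in\mathbb R^{p\times d}$ has nonzero rows. An unknown set $M$ of at most $m<p$ nodes is adversarial. At time $n\ge1$, the server queries a node $i_{n+1}$ drawn uniformly and independently of the past.

An honest node $i$ obtains a fresh sample of $a_i^TX$ after each query. It keeps the average $y_n(i)$ of its samples, starting from an arbitrary value $y_1(i)$. For $i\in M$, the value $y_n(i)$ is arbitrary. Adversaries may collude, and they see the whole history, including the directions currently in use. They do not see future random draws.

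**Goal**: Obtain $x_n\to\mu$ a.s. for every initialization, every law of $X$, every $M$, and every adversarial strategy. A method that does so *succeeds*.

**Algorithm**: Fix $\alpha\in(1/2,1)$ and let $\alpha_n=n^{-\alpha}$. We consider

$$x_{n+1}=x_n+\alpha_n\,b_n(i_{n+1})\,\operatorname{sign}\big(y_n(i_{n+1})-a_{i_{n+1}}^Tx_n\big). \tag{3}$$

A *blind rule* is a uniformly bounded random sequence of maps $b_n:\{1,\dots,p\}\to\mathbb R^d$, generated independently of the queries, samples, and replies. Its law may depend on $A$, $m$, and $\alpha$. The choice in [1] is $b_n(i)=a_i$.

A *vote* is a pair $(v,G)$, where $v$ is a unit vector and $G$ is a set of $2m+1$ nodes with $a_i^Tv\ne0$. To run the vote is to use

$$b_n(i)=\begin{cases}\operatorname{sign}(a_i^Tv)\,v,& i\in G,\\ 0,& i\notin G.\end{cases}$$

Our rule has two integer parameters $N$ and $L$. Stage $j\ge0$ consists of the times $N^j\le n<N^{j+1}$. It is divided into $L$ epochs whose lengths differ by at most one, and one random vote is run in each epoch. Sections III-C and III-D specify the laws of the votes, and Section III-E specifies $N$ and $L$.

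**Assumptions**: Our convergence result needs *one* of the following.

- **(A1)** $p\ge4m$.
- **(A2)** For each row of $A$, more than $3m$ rows are not parallel to it.
- **(A3)** $d\le3$.

**Theorem 1.** *The following statements hold.*

1. *If (2) fails, then no method succeeds.*

2. *Suppose (2) and one of (A1)–(A3) hold. Then some blind rule succeeds. Moreover, for a constant $c=c(A,m)$, this rule gives*
$$\|x_n-\mu\|=O\big(n^{-1/2}(\ln n)^c\big)\qquad\text{a.s.}$$

3. *Let $a_i=(1,\theta_i,\dots,\theta_i^{d-1})^T$ with $\theta_1<\dots<\theta_p$, and let $m\ge p/(d+1)+d$. Then no blind rule with i.i.d. $b_1,b_2,\dots$ succeeds. In particular, no constant rule succeeds.*

Statement 1 is standard [2] and is included for completeness. Statement 2 is the main result. Its exponent $1/2$ cannot be improved even when all nodes are honest. If $d\geq 2$ and every $d$ rows are independent, it applies whenever

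$$p\ge\max\{2m+d,\ 3m+2\},$$

and $p\ge2m+d$ is enough when $d\le3$. Lemma 3 shows that (2) alone suffices when $d\ge m+2$, and that Statement 2 covers every matrix satisfying (1).

Statement 3 shows that the gain cannot come from reweighting or preconditioning. For a Vandermonde matrix with $d=20$ and $p=2100$, every fixed choice of directions fails at $m=120$, while our rule succeeds at $m=699$.

### A. Motivation for Holding a Random Direction

Suppose that all nodes vote and that $v$ is redrawn uniformly at every iteration. Then $\mathbb E[\operatorname{sign}(a_i^Tv)v]$ is a fixed multiple of $a_i/\|a_i\|$. We recover the mean drift of [1] with normalized rows, and nothing is gained.

Holding $v$ changes the picture. Take $d=2$, ignore the sampling noise, and let $D$ be the distance from $\mu$ to the line along which the iterate moves. The honest voters keep the iterate within a bounded multiple of $D$ from $\mu$. The adversaries can therefore leave it at an offset $\tau D$ along the line, with $|\tau|$ bounded.

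Now turn the direction by a small angle $\pm\phi$, with the sign chosen by a fair coin. The new distance is $D(\cos\phi\pm\tau\sin\phi)$, which has mean $D\cos\phi<D$. The adversaries' choice of $\tau$ cancels because they make it before the coin is tossed.

## III. Proof of Theorem 1

Write $z_n=x_n-\mu$. Sections III-A to III-E assume (2). They also assume $\|a_i\|=1$, which loses nothing because rescaling a row and its samples by a positive number leaves every sign unchanged.

### A. Informal Outline

The proof of Statement 2 has three steps.

1. We show that a long epoch ends near a median of the points where the current line meets the voters' hyperplanes (Section III-B).
2. We construct random votes that contract a small moment of the error, however the adversaries shift these medians (Sections III-C and III-D).
3. We show that the epochs are eventually long enough, and deduce the rate (Section III-E).

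### B. Analysis of a Single Vote

The *margin* of a vote $(v,G)$ is $\min_{i\in G}|a_i^Tv|$. Consider votes with margin at least $\kappa\in(0,1]$, and put $K=1+1/\kappa$.

For $i\in G$, let $r_i(z)=a_i^Tz/a_i^Tv$. Among the numbers $r_i(z)$ with $i\in G\setminus M$, let $r^+(z)$ be the $(m+1)$-th smallest and $r^-(z)$ the $(m+1)$-th largest. There are between $m+1$ and $2m+1$ such numbers, so

$$J(z):=[r^-(z),r^+(z)]$$

is a nonempty interval. Its endpoints are $\kappa^{-1}$-Lipschitz and vanish at $z=0$. Also, $J(z+tv)=J(z)+t$. If $G\cap M=\emptyset$, then $J(z)$ is a single point, the median of the $r_i(z)$.

Call $z'$ an *$\varepsilon$-outcome* of the vote from $z$ if $z'=z-tv$ with $\operatorname{dist}(t,J(z))\le\varepsilon$. Every such outcome satisfies

$$\|z'\|\le K\|z\|+\varepsilon. \tag{4}$$

**Lemma 1.** *Almost surely, there is a finite $n_0\ge8$ with the following property. Suppose a vote with margin at least $\kappa$ is run for $n'\le n<n''$, where $n'\ge n_0$. Let $\varepsilon=3\kappa^{-1}\ln n'/\sqrt{n'}$.*

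1. *We have $\|z_n\|\le K\|z_{n'}\|+\varepsilon$ for $n'\le n\le n''$.*
2. *If $\|z_{n'}\|\le\frac{\kappa}{2p}\sum_{n=n'}^{n''-1}\alpha_n$, then $z_{n''}$ is an $\varepsilon$-outcome from $z_{n'}$.*

*Proof.* Each node receives an asymptotic fraction $1/p$ of the queries. By the law of the iterated logarithm, a.s. for all large $n$,

$$\max_{i\notin M}|y_n(i)-a_i^T\mu|\le\ln n/\sqrt n. \tag{5}$$

For disjoint sets $U,U'$ of sizes $m+1$ and $m$, let $\xi_l=\mathbb 1\{i_{l+1}\in U'\}-\mathbb 1\{i_{l+1}\in U\}$. These variables are i.i.d., lie in $[-1,1]$, and have mean $-1/p$. For $\nu=1/(p\alpha_n)$ and $l\ge n$, Hoeffding's lemma gives

$$\mathbb E\exp\Big(\nu\alpha_l\big(\xi_l+\tfrac1{2p}\big)\Big)\le\exp\Big(\tfrac{\nu^2\alpha_l^2}{2}-\tfrac{\nu\alpha_l}{2p}\Big)\le1.$$

By the maximal inequality for nonnegative supermartingales, the bound

$$\sum_{l=n}^{k-1}\alpha_l\xi_l\le n^{-1/2}-\frac1{2p}\sum_{l=n}^{k-1}\alpha_l\qquad\text{for all }k\ge n \tag{6}$$

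fails with probability at most $\exp(-n^{\alpha-1/2}/p)$. These probabilities are summable. Hence we can choose $n_0$ so that (5) and (6) hold for all $n\ge n_0$ and all pairs $U,U'$.

During the epoch, write $z_n=z_{n'}-t_nv$, and abbreviate $r_i=r_i(z_{n'})$ and $r^\pm=r^\pm(z_{n'})$. Let $\delta=\varepsilon/3$. A query to an honest $i\in G$ gives

$$t_{n+1}=t_n-\alpha_n\operatorname{sign}(t_n-r_i+e_n),\qquad e_n=\frac{y_n(i)-a_i^T\mu}{a_i^Tv},$$

and $|e_n|\le\delta$ by (5). Let $U$ consist of $m+1$ honest voters with $r_i\le r^+$, and let $U'=G\setminus U$. Whenever $t_l>r^++\delta$, we then have $t_{l+1}-t_l\le\alpha_l\xi_l$.

Fix $n\in[n',n'']$. If $t_l>r^++\delta$ for all $n'\le l<n$, apply (6) from time $n'$, where $t_{n'}=0$. Otherwise, let $l<n$ be the last time with $t_l\le r^++\delta$. Applying (6) from time $l+1$ gives $t_n\le r^++\delta+\alpha_l+(l+1)^{-1/2}$. In both cases,

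$$t_n\le\max\Big\{r^+,\ -\frac1{2p}\sum_{l=n'}^{n-1}\alpha_l\Big\}+\varepsilon.$$

By symmetry, $t_n\ge\min\{r^-,\frac1{2p}\sum_{l=n'}^{n-1}\alpha_l\}-\varepsilon$. Both claims follow because $|r^\pm|\le\|z_{n'}\|/\kappa$. ∎

Now consider a random sequence of votes with margins at least $\kappa$. An *$\varepsilon$-play* is a sequence $(\zeta_k)$ in which $\zeta_0$ is fixed and $\zeta_k$ is an $\varepsilon$-outcome of the $k$-th vote from $\zeta_{k-1}$. Each outcome may be chosen in any way, provided that the server's later random draws are independent of the history through that choice.

The sequence of votes is *contracting* if there are $s\in(0,1]$, $\lambda\in(0,1)$, and $C\ge1$ such that

$$\mathbb E\|\zeta_k\|^s\le C\big(\lambda^k\|\zeta_0\|^s+\varepsilon^s\big) \tag{7}$$

for every $M$, $\varepsilon$, $k$, and $\varepsilon$-play.

### C. Contraction under (A1) or (A2)

Given $M$, a finite sequence of votes *clears* $z$ if the $0$-outcome is unique at each step, starting from $z$, and the final outcome is $0$. For a subspace $F$, let $S(F)=\{i:a_i\not\perp F\}$.

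**Lemma 2.** *Assume (A1), (A2), or $d=1$. For every subspace $F$, there is a finite set $\mathcal L(F)$ of votes with the following property. For every $M$ and $z\in F$, some sequence of at most $2\dim F$ votes from $\mathcal L(F)$ clears $z$.*

*Proof.* We use induction on $k=\dim F$. The case $k=0$ is trivial. If $k=1$, let $v$ span $F$ and use (2) to choose $G\subseteq S(F)$. For $z=tv$, all the ratios $r_i(z)$ equal $t$, so this vote clears $z$.

Let $k\ge2$. Call $F$ *wide* if $|S(F)|>3m$ and *narrow* otherwise.

*Wide case.* Choose a unit vector $v\in F$ with $a_i^Tv\ne0$ for all $i\in S(F)$. Put into $\mathcal L(F)$ all votes $(v,G)$ with $G\subseteq S(F)$, together with the sets $\mathcal L(F\cap a_j^\perp)$ for $j\in S(F)$.

For any $M$, one of these sets $G$ is entirely honest. Its unique outcome is $z-r_j(z)v$ for some $j\in G$. This point lies in $F\cap a_j^\perp$, which has dimension $k-1$. Thus $2k-1$ votes suffice for a wide subspace.

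*Narrow case.* We use one vote to move $z$ into a wide subspace. First, we claim that

$$\text{for each } j\in S(F),\text{ more than } 3m \text{ rows are not parallel to } a_j. \tag{8}$$

This is immediate under (A2). Under (A1), apply (2) to a nonzero vector in $F\cap a_j^\perp$. It shows that at least $2m+1$ members of $S(F)$ are not parallel to $a_j$. All rows parallel to $a_j$ also belong to $S(F)$, so there are at most $m-1$ of them. Since $p-(m-1)>3m$, the claim follows. In particular, $p>3m$.

The hyperplanes $a_i^\perp$ cut $\mathbb R^d$ into finitely many open cells. In each cell, choose a unit vector $v$ such that

$$(a_j^Tv)a_i-(a_i^Tv)a_j\not\perp F \tag{9}$$

whenever $j\in S(F)$ and $a_i$ is not parallel to $a_j$. This is possible because, for each such pair, the vectors violating (9) form a proper subspace. Indeed, any $v$ with $a_j^Tv=0\ne a_i^Tv$ satisfies (9).

For each chosen $v$ and each $j\in S(F)$, define

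$$F_{v,j}=\Big\{f-\frac{a_j^Tf}{a_j^Tv}\,v:\ f\in F\Big\}.$$

By (9), $S(F_{v,j})$ contains every row not parallel to $a_j$. By (8), $F_{v,j}$ is wide. Its dimension is at most $k$, so $\mathcal L(F_{v,j})$ has already been constructed and clears its points in at most $2k-1$ votes. Let $\mathcal L(F)$ consist of these sets and all votes $(v,G)$ with a chosen $v$.

Now fix $M$ and a nonzero $z\in F$. By (2), there are $m+1$ honest nodes with $a_i^Tz\ne0$. Since $p>3m$, they can be extended to an honest set $G$ of size $2m+1$. Take the vector $v$ chosen in a cell whose closure contains $z$.

The ratios $r_i(z)$ of those $m+1$ nodes are positive. Hence the median $r_j(z)$ over $G$ is positive, which forces $j\in S(F)$. The unique outcome therefore lies in $F_{v,j}$, and $2k$ votes suffice. ∎

**Proposition 1.** *Under the hypotheses of Lemma 2, independent uniform draws from $\mathcal L=\mathcal L(\mathbb R^d)$ form a contracting sequence.*

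*Proof.* Let $\kappa$ be the smallest margin in $\mathcal L$, and let $\ell=2d$. Since $J(0)=\{0\}$, every clearing sequence can be extended to length exactly $\ell$. Given the history through $\zeta_k$, the next $\ell$ votes therefore clear $\zeta_k$ with probability at least $q=|\mathcal L|^{-\ell}$.

On that event, compare the play with the unique sequence of $0$-outcomes from $\zeta_k$. The endpoints of $J$ are $\kappa^{-1}$-Lipschitz, so a distance $\Delta$ between the two sequences becomes at most $K\Delta+\varepsilon$ after one vote. Hence $\|\zeta_{k+\ell}\|\le\ell K^\ell\varepsilon$.

On the complementary event, (4) gives $\|\zeta_{k+\ell}\|\le K^\ell\|\zeta_k\|+\ell K^\ell\varepsilon$. For $s\in(0,1]$, subadditivity of $t\mapsto t^s$ now yields

$$\mathbb E\|\zeta_{k+\ell}\|^s\le(1-q)K^{\ell s}\,\mathbb E\|\zeta_k\|^s+(\ell K^\ell\varepsilon)^s.$$

Choose $s$ so small that $(1-q)K^{\ell s}<1$. Iterating, and using (4) for the remaining fewer than $\ell$ votes, proves (7). ∎

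### D. Contraction in Dimensions Two and Three

For a unit vector $v$, let $G(v)$ contain the $2m+1$ nodes with the largest values of $|a_i^Tv|$, with ties broken by index. The $(2m+1)$-th largest value is continuous in $v$ and positive by (2). By compactness, all the votes $(v,G(v))$ have margin at least some $\kappa\in(0,1]$.

Fix a unit vector $v_1$ and set

$$v_{k+1}=v_k\cos\phi+\omega_k\sin\phi,$$

where $\omega_k$ is drawn uniformly from the unit vectors orthogonal to $v_k$.

**Proposition 2.** *If $d\in\{2,3\}$ and $\phi>0$ is small enough, the votes $(v_k,G(v_k))$ form a contracting sequence.*

*Proof.* Let $u_k$ be the component of $\zeta_k$ orthogonal to $v_k$. It is also the component of $\zeta_{k-1}$ orthogonal to $v_k$. Since $J(z+tv)=J(z)+t$, the point $\zeta_k$ is an $\varepsilon$-outcome from $u_k$. It therefore lies within $\varepsilon$ of a point

$$u_k+\tau\|u_k\|v_k,\qquad|\tau|\le1/\kappa,$$

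where $\tau$ is determined before $\omega_k$ is drawn.

Condition on the history through $\zeta_k$. If $u_k\ne0$, let $g=\omega_k^Tu_k/\|u_k\|$. Then $\mathbb Eg=0$ and $\mathbb Eg^2=\sigma:=1/(d-1)$. The squared distance from the displayed point to the line $\mathbb Rv_{k+1}$ is $\|u_k\|^2(1+\Delta)$, where

$$\Delta=\tau^2-(\tau\cos\phi+g\sin\phi)^2=-2\tau g\phi+(\tau^2-g^2)\phi^2+O(\phi^3).$$

Take $s=\kappa^2/2$. Taylor's formula gives

$$\mathbb E(1+\Delta)^{s/2}=1+\frac{s\phi^2}{2}\Big[\tau^2\big(1-(2-s)\sigma\big)-\sigma\Big]+O(\phi^3), \tag{10}$$

uniformly for $|\tau|\le1/\kappa$. Since $\sigma\ge1/2$, the bracket is at most $s/(2\kappa^2)-1/2=-1/4$. For small $\phi$, the right side of (10) is thus at most $\lambda:=1-s\phi^2/16$. It follows that

$$\mathbb E\|u_{k+1}\|^s\le\lambda\,\mathbb E\|u_k\|^s+\varepsilon^s,$$

the case $u_k=0$ being immediate. Finally, $\|u_1\|\le\|\zeta_0\|$ and $\|\zeta_k\|\le K\|u_k\|+\varepsilon$. This proves (7). ∎

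### E. Almost Sure Convergence and Its Rate

*Proof of Statement 2, Theorem 1.* Take a contracting sequence from Proposition 1 or 2. In each stage, run the first $L$ votes of an independent copy of it. Let $L$ be the least positive integer with $C\lambda^L\le N^{-s}$, so that $L=O(\ln N)$. We fix a large $N>\max\{L,8\}$ below.

Each epoch of stage $j$ contains at least $N^{j+1}/(4L)$ iterations. Define

$$R_j=\frac{\kappa N^{(j+1)(1-\alpha)}}{8pL},\qquad\varepsilon_j=\frac{3j\ln N}{\kappa N^{j/2}}.$$

By Lemma 1, if $N^j\ge n_0$, an epoch of stage $j$ that starts with error at most $R_j$ produces an $\varepsilon_j$-outcome. The remaining difficulty is that the adversaries might keep the error above $R_j$.

*A shadow play.* Fix a large $j_0$. Every step in (3) has length at most $\alpha_n$, so

$$\|z_{N^{j_0}}\|\le D:=\frac{2N^{j_0(1-\alpha)}}{1-\alpha}.$$

Let $\mathcal G_{j_0}$ be the history just before the first vote of stage $j_0$ is drawn. Write $\mathbb E_0$ and $\mathbb P_0$ for conditioning on it.

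Define $\zeta_{j,k}$ for $j\ge j_0$ and $0\le k\le L$ as follows. Set $\zeta_{j_0,0}=z_{N^{j_0}}$ and $\zeta_{j+1,0}=\zeta_{j,L}$. For $k\geq 1$, let $\zeta_{j,k}$ be the true error at the end of epoch $k$ of stage $j$, provided that it is an $\varepsilon_j$-outcome from $\zeta_{j,k-1}$. Otherwise, let it be the $0$-outcome from $\zeta_{j,k-1}$ given by the endpoint $r^+$.

Within stage $j$, this is an $\varepsilon_j$-play. Applying (7) conditionally gives

$$\mathbb E_0\|\zeta_{j+1,0}\|^s\le N^{-s}\,\mathbb E_0\|\zeta_{j,0}\|^s+C\varepsilon_j^s.$$

We have $\varepsilon_l\le N^{(j-l)/2}\varepsilon_j$ for $l\le j$. Summing a geometric series and using (7) once more gives

$$\mathbb E_0\|\zeta_{j,k}\|^s\le CN^{-s(j-j_0)}D^s+C_N\varepsilon_j^s, \tag{11}$$

where $C_N$ does not depend on $j_0$, $j$, or $k$.

*The shadow stays small.* Since $R_j\ge R_{j_0}$, Markov's inequality and (11) bound the $\mathbb P_0$-probability that $\|\zeta_{j,k}\|>R_j$ for some $j,k$ by

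$$\frac{(L+1)C}{1-N^{-s}}\left(\frac{16pL}{\kappa(1-\alpha)N^{1-\alpha}}\right)^s+(L+1)C_N\sum_{j\ge j_0}\Big(\frac{\varepsilon_j}{R_j}\Big)^s. \tag{12}$$

Because $L=O(\ln N)$, we can fix $N$ so that the first term is at most $1/4$. For all large $j_0$, the second term is also at most $1/4$.

Next, $N^{-j}=o(\varepsilon_j)$, so the right side of (11) is $O(\varepsilon_j^s)$ as $j\to\infty$. Markov's inequality and the Borel–Cantelli lemma show that, a.s. for all large $j$,

$$\max_k\|\zeta_{j,k}\|\le j^{2/s}\varepsilon_j. \tag{13}$$

*Return to the iterates.* Suppose that $n_0\le N^{j_0}$ and that $\|\zeta_{j,k}\|\le R_j$ for all $j,k$. By induction and Lemma 1(2), the shadow equals the true error at every epoch boundary. Lemma 1(1) and (13) then give $\|z_n\|\le(Kj^{2/s}+1)\varepsilon_j$ throughout stage $j$, for all large $j$. Hence the event

$$\mathcal E=\big\{\|z_n\|=O\big(n^{-1/2}(\ln n)^{1+2/s}\big)\big\}$$

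occurs. Together with (12), this shows that, for all large $j_0$,

$$\mathbb P(\mathcal E\mid\mathcal G_{j_0})\ge\tfrac12-\mathbb P(n_0>N^{j_0}\mid\mathcal G_{j_0}).$$

As $j_0\to\infty$, the last term tends to zero in $L^1$. By Lévy's zero–one law, the left side tends to $\mathbb 1_{\mathcal E}$ a.s. Thus $\mathbb 1_{\mathcal E}\ge1/2$ a.s., and so $\mathbb P(\mathcal E)=1$. ∎

### F. Rest of the Proof

*Proof of Statement 1, Theorem 1.* Suppose $z\ne0$ violates (2). Split $\{i:a_i^Tz\ne0\}$ into sets $M_1,M_2$ of size at most $m$. In one scenario, $X\equiv0$ and the nodes in $M_1$ act as if $X\equiv z$. In another, $X\equiv z$ and the nodes in $M_2$ act as if $X\equiv0$. The server receives the same replies in both, so it cannot converge to both means. ∎

For Statement 3, we use the Hobby–Rice theorem [12]: *for any $d$ integrable real functions on an interval, there is a $\{\pm1\}$-valued step function with at most $d$ sign changes that is orthogonal to all of them.* Related small-support bounds for $L^1$ approximation are studied in [13].

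*Proof of Statement 3, Theorem 1.* Let $\bar b(i)=\mathbb Eb_1(i)$. Apply the Hobby–Rice theorem on $[0,p]$ to the coordinates of the function equal to $\bar b(i)$ on $(i-1,i)$. Call the resulting step function $\chi$, and put $\eta_i=\int_{i-1}^i\chi\in[-1,1]$. Then

$$\sum_{i=1}^p\eta_i\bar b(i)=0. \tag{14}$$

Place $i$ in $M$ if $\chi$ changes sign inside $(i-1,i)$. If $\chi$ has exactly $d$ sign changes, choose a shortest of its $d+1$ constant pieces, and also place in $M$ every $i$ with $(i-1,i)$ inside that piece. Then $|M|\le d+p/(d+1)\le m$.

The sequence $(\eta_i)_{i\notin M}$ takes values $\pm1$ and has at most $d-1$ sign changes. Some polynomial of degree at most $d-1$ therefore has sign $\eta_i$ at $\theta_i$ for each $i\notin M$. After scaling, its coefficient vector $h$ satisfies $\eta_ia_i^Th\ge1$ for $i\notin M$.

Take $X\equiv\mu=Th$ with $T>0$, and start from $x_1=0$ and $y_1=A\mu$. Let $\bar a=\max_i\|a_i\|$. As long as $\|x_n\|<T/\bar a$, each honest node returns the sign $\eta_i$. Let each adversarial node return a fresh random sign with mean $\eta_i$.

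Let $(\tilde x_n)$ be the recursion in which honest nodes return $\eta_i$ forever. It does not depend on $T$. By (14), its increments are independent and centered, and their variances are summable. Hence $\sup_n\|\tilde x_n\|<\infty$ a.s.

For large $T$, this supremum is less than $T/\bar a$ with probability at least $1/2$. On that event, $x_n=\tilde x_n$ for all $n$. Since $\|\mu\|\ge T/\bar a$, the iterates do not converge to $\mu$. ∎

It remains to justify the two remarks about the scope of Statement 2. The bound for planes below is due, in polytope form, to McMullen and Shephard [14]. We include a short proof.

**Lemma 3.** *The following statements hold.*

1. *If (2) holds and $d\ge m+2$, then (A2) holds.*
2. *If (1) holds, then (2) holds and $|S(F)|>3m$ for every plane $F$. In particular, (A2) or (A3) holds.*

*Proof.* For the first statement, fix $j$. Applying (2) in $a_j^\perp$ shows that we can choose $m$ rows not parallel to $a_j$. Since $\dim a_j^\perp\ge m+1$, some nonzero $z\in a_j^\perp$ is orthogonal to all of them. Applying (2) to $z$ gives $2m+1$ further rows not parallel to $a_j$.

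For the second, if $Az$ has at most $2m$ nonzero entries, then its $m$ largest entries in absolute value violate (1). So (2) holds.

Suppose now that a plane $F$ has $|S(F)|\le3m$. Write the projections onto $F$ of the rows in $S(F)$ as $\pm\rho_i(\cos\vartheta_i,\sin\vartheta_i)$, with $\rho_i>0$ and $\vartheta_i\in[0,\pi)$. Split them into groups $S_1,S_2,S_3$ of size at most $m$, with $\vartheta_i\in[\phi_{l-1},\phi_l]$ on $S_l$ and $0=\phi_0\le\phi_1\le\phi_2\le\phi_3=\pi$. Define

$$f(\phi)=\sum_{l=1}^3(-1)^{l+1}\sum_{i\in S_l}\rho_i\sin(\vartheta_i-\phi).$$

The summands have absolute values $|a_i^Tz|$, where $z\in F$ is the unit vector at angle $\phi+\pi/2$. At $\phi=\phi_l$, all nonzero summands from two of the groups have sign $(-1)^l$. Applying (1) to the remaining group gives $(-1)^lf(\phi_l)>0$ for $l=0,1,2,3$. But a sinusoid of period $2\pi$ cannot change sign three times on $[0,\pi]$.

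Thus $|S(F)|>3m$ for every plane. If $d\ge3$, taking $F\subseteq a_j^\perp$ gives (A2). ∎

## IV. Discussions and Future Directions

We have shown that, under any of (A1)–(A3), the $\ell_1$ condition is a cost of the fixed step directions. One-sign replies and full asynchrony impose no condition beyond identifiability. We close with one extension and two limitations.

**Other averaging schemes:** The honest estimates enter the convergence proof only through (5). If their error is instead $O(n^{-r}\sqrt{\ln n})$ a.s. for some $r\in(0,1/2]$, the same proof gives Statement 2 with $n^{-r}$ in place of $n^{-1/2}$. This includes the polynomial-stepsize averages used in [1].

**Size of the constants:** The list in Lemma 2 can be exponentially large, and the resulting $c$ and $N$ are far too large for practical use. Theorem 1 determines when convergence is possible. It does not improve the finite-time bounds of [4] for matrices satisfying (1).

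**The remaining case:** We have not settled the case in which (2) holds and (A1)–(A3) all fail. This requires $4\le d\le m+1$ and $m>p/4$. If no two rows are parallel, it also requires $p\le3m+1$. Both arguments break down there: Lemma 2 needs $2m+1$ honest voters, and for $d\ge4$ the bracket in (10) is positive when $|\tau|$ is large. Whether some identifiable matrix defeats every blind rule remains open.
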